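\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\row}{2\rightarrow\infty}

\begin{document}
\begin{frontmatter}
\title{Counting walks two steps at a time. A short proof of the node-wise error bound for community detection in overlapping bipartite weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qing and Wang bounded the membership error of the spectral algorithm DiSP at every node of an overlapping bipartite weighted network. However, their proof imports two long arguments, a leave-one-out analysis of singular vectors and the robustness theory of the successive projection algorithm. We give a short proof that imports neither. A three-case recursion for walks bounds the rows of every power of the noise matrix, down to logarithmic degree. A geometric series then places the rows of the singular vector matrices near a simplex, and one induction in barycentric coordinates handles the rest of the algorithm. Apart from linear algebra, the only tool is Markov's inequality. We obtain the same rate, including its dependence on the number of communities. The proof also covers unbounded edge weights and does not need the block matrix to be well-conditioned.
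\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
Many networks join two kinds of nodes, such as users and movies, by edges that carry weights, and a node in such a network often takes part in several communities. Qing and Wang \cite{QW} proposed the Bipartite Mixed Membership Distribution-Free (BiMMDF) model for these data and fitted it with the spectral algorithm DiSP of \cite{DiMMSB}. Their main theorem bounds the $\ell_{1}$ error of every estimated membership vector. A proof of such a bound has two tasks. The first is to control each row of the empirical singular vector matrices. The second is to show that the successive projection algorithm (SPA), when run on these rows, selects nearly pure nodes. We review the known approaches to both.

For the first task, the standard approach is leave-one-out analysis \cite{AFWZ,CCFM}, and \cite{QW} uses it through Theorem 4.4 of \cite{CCFM}. One builds an auxiliary matrix for each node, aligns the auxiliary, empirical and population singular subspaces, and closes a system of inequalities with the help of a spectral norm bound, the Davis--Kahan theorem and the matrix Bernstein inequality. The recent refinement in \cite{LWW} also relies on a leave-one-out argument to reach logarithmic degree.

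For the same task, a more direct approach expands the eigenvectors in powers of the noise matrix and bounds these powers by counting walks. It appears in \cite{EKYY} and was developed in \cite{EBW,CTP,MSC}, which are the works closest to ours. The expansion is simple, but the walk counts used with it lose logarithmic factors. For a blockmodel with $n$ nodes, \cite{EBW,MSC} need the expected degree to grow faster than $\log^{2}n$, and the bound of \cite{EBW} has a factor $\log^{\xi}n$ with $\xi>1$. The theorem of \cite{QW} allows degree $\log n$ and has the factor $\sqrt{\log n}$. The guarantees obtained from contour expansions in \cite{TV,MTVZ} carry additional logarithmic factors as well. Hence these results do not give the theorem.

For the second task, the standard tool is the robustness theorem of Gillis and Vavasis \cite{GV}; see \cite{BG} for refinements and tightness. In \cite{DiMMSB}, as in \cite{MSC}, this theorem bounds the Euclidean error of the estimated vertices, and further perturbation estimates turn it into a membership error. The proof in \cite{QW} cites the outcome.

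This paper proves the theorem of \cite{QW} from first principles. The simplification comes from three places.
\begin{itemize}
\item[a)] We replace the earlier walk counts by a recursion with three cases (Lemma \ref{walks}). When a walk repeats an old edge, naming that edge determines the last \emph{two} steps, so the cost of naming it is shared between them. This removes the logarithmic loss. The same lemma bounds the spectral norm of the noise. We have not seen this recursion used for this purpose before.
\item[b)] We expand around the membership matrices themselves. The population singular vectors never appear, so there are no subspaces to align and no incoherence parameter to estimate.
\item[c)] We analyze SPA in the $\ell_{1}$ norm of barycentric coordinates, which is the norm of the conclusion (Lemma \ref{spa}). As in \cite{GV}, we use induction on the selected rows and strong convexity of the squared norm. In these coordinates the induction needs no perturbation bound for projections or singular values.
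\end{itemize}
Sections \ref{sec2} and \ref{sec3} recall the model and the algorithm. Section \ref{sec4} states the theorem, and Section \ref{sec5} closes with further questions. \ref{app} contains the whole proof.

\section{The BiMMDF model}\label{sec2}
Table \ref{symbols} lists our notation, which follows \cite{QW} where possible.
\begin{table}[ht]
\centering
\small
\begin{tabular}{cl|cl}
\hline
Symbol&Description&Symbol&Description\\
\hline
$n_{r},n_{c}$&Numbers of row and column nodes&$M'$&Transpose of $M$\\
$N$&$n_{r}+n_{c}$&$M(i,:)$&Row $i$ of $M$\\
$K$&Number of communities&$\|M\|$&Spectral norm\\
$[m]$&$\{1,\ldots,m\}$&$\|M\|_{\row}$&Largest $\ell_{2}$ norm of a row\\
$e_{i}$&Standard basis column vector&$\sigma_{k},\lambda_{k}$&$k$-th largest singular value, eigenvalue\\
$\log$&Natural logarithm&$\kappa(M)$&Condition number\\
\hline
\end{tabular}
\caption{Notation.}
\label{symbols}
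\end{table}

We call $\Pi\in\mathbb{R}^{n\times K}$ a \emph{membership matrix} if its rows are probability vectors and each of $e'_{1},\ldots,e'_{K}$ occurs among them. A node whose row is $e'_{k}$ is a \emph{pure node} of community $k$. Thus the pure node assumption of \cite{QW} is part of this definition.
\begin{defin}[\cite{QW}]
Fix membership matrices $\Pi_{r}\in\mathbb{R}^{n_{r}\times K}$ and $\Pi_{c}\in\mathbb{R}^{n_{c}\times K}$, an invertible $P\in\mathbb{R}^{K\times K}$ with $\max_{k,l}|P(k,l)|=1$, and $\rho>0$. A random matrix $A\in\mathbb{R}^{n_{r}\times n_{c}}$ follows BiMMDF if its entries are independent and
\[
\E[A]=\Omega:=\rho\,\Pi_{r}P\Pi'_{c}.
\]
\end{defin}
All parameters, including $K$, may vary with $N$.

\section{The spectral algorithm DiSP}\label{sec3}
SPA \cite{Araujo,GV} takes a matrix of rank $K$ and selects $K$ of its rows one after another. At each step it projects all rows onto the orthogonal complement of those already selected, and it selects a row whose projection is longest. Ties may be broken in any way. The selected rows are linearly independent, so the inverse in Algorithm \ref{alg} exists.
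\begin{algorithm}
\caption{\textbf{DiSP} \cite{DiMMSB,QW}}
\label{alg}
\begin{algorithmic}[1]
\Require $A\in\mathbb{R}^{n_{r}\times n_{c}}$ and $K$.
\Ensure $\hat{\Pi}_{r}$ and $\hat{\Pi}_{c}$.
\State Compute the top-$K$ singular value decomposition $\hat{U}\hat{\Lambda}\hat{V}'$ of $A$.
\State Run SPA on $\hat{U}$ and stack the selected rows into $\hat{B}\in\mathbb{R}^{K\times K}$.
\State Form $\hat{U}\hat{B}^{-1}$ and replace its negative entries by zero.
\State Divide each row by its sum to obtain $\hat{\Pi}_{r}$.
\State Repeat Steps 2--4 with $\hat{V}$ to obtain $\hat{\Pi}_{c}$.
\end{algorithmic}
\end{algorithm}

If a row is zero in Step 4, we let the algorithm return any probability vector for it. The proof of Lemma \ref{spa} shows that this cannot happen when the bound of that lemma is nontrivial.

\section{Main result for DiSP}\label{sec4}
Let $\tau=\max_{i,j}|A(i,j)-\Omega(i,j)|$ and $\gamma=\max_{i,j}\mathrm{Var}(A(i,j))/\rho<\infty$. We use only the inequality $\mathrm{Var}(A(i,j))\leq\rho\gamma$, so $\gamma$ may be replaced throughout by a deterministic upper bound. The hypotheses are those of \cite{QW}.
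\begin{assum}\label{a1}
$\rho\gamma\max(n_{r},n_{c})\geq\tau^{2}\log N$.
\end{assum}
\begin{con}\label{c1}
$\kappa(P)=O(1)$, $n_{r}\asymp n_{c}$, $\lambda_{K}(\Pi'_{r}\Pi_{r})\asymp n_{r}/K$, and $\lambda_{K}(\Pi'_{c}\Pi_{c})\asymp n_{c}/K$.
\end{con}
In \cite{QW}, the last three relations are written with $O(\cdot)$ and explained as equalities of order. The following is Theorem 1 of \cite{QW}, with an explicit probability in place of $1-o(N^{-5})$.
\begin{thm}\label{Main}
(Error of DiSP) Let $A$ follow BiMMDF. Suppose that Assumption \ref{a1} and Condition \ref{c1} hold and that $\sigma_{K}(\Omega)\gg\sqrt{\rho\gamma N\log N}$. With probability at least $1-4N^{-7}$, there are permutation matrices $\mathcal{P}_{r},\mathcal{P}_{c}$ such that, for all $i\in[n_{r}]$ and $j\in[n_{c}]$,
\[
\|e'_{i}(\hat{\Pi}_{r}-\Pi_{r}\mathcal{P}_{r})\|_{1}=O\Big(\frac{K^{2}\sqrt{\gamma\log N}}{\sigma_{K}(P)\sqrt{\rho n_{c}}}\Big),\qquad
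\|e'_{j}(\hat{\Pi}_{c}-\Pi_{c}\mathcal{P}_{c})\|_{1}=O\Big(\frac{K^{2}\sqrt{\gamma\log N}}{\sigma_{K}(P)\sqrt{\rho n_{r}}}\Big).
\]
In particular, both errors are $O\big(K^{2}\sqrt{\gamma\log n}/(\sigma_{K}(P)\sqrt{\rho n})\big)$ when $n_{r}\asymp n_{c}\asymp n$.
\end{thm}
\begin{rem}\label{random}
Since $\tau$ depends on $A$, Assumption \ref{a1} is an event. We prove that, outside an event of probability at most $4N^{-7}$, Assumption \ref{a1} implies the conclusion. This is the stated probability when the assumption holds almost surely. In general, one adds the probability that the assumption fails.
\end{rem}
\begin{rem}
Let $s=\min(\sigma_{K}(\Pi_{r}),\sigma_{K}(\Pi_{c}))$. From Condition \ref{c1} we use only that $s^{2}\geq cN/K$ for a constant $c>0$. No bound on $\kappa(P)$, $\kappa(\Pi'_{r}\Pi_{r})$ or $\kappa(\Pi'_{c}\Pi_{c})$ is assumed in the proof. The signal condition is needed only with a large absolute constant in place of $\gg$.
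\end{rem}
\begin{Ex}
For the \textbf{Bernoulli distribution} we have $\tau\leq1$ and may take $\gamma=1$. Assumption \ref{a1} then holds surely once $\rho\max(n_{r},n_{c})\geq\log N$, which includes networks of logarithmic degree.
\end{Ex}
\begin{Ex}
For the \textbf{Normal distribution} with a common variance, the Gaussian tail bound shows that Assumption \ref{a1} fails with probability at most $N^{2}\exp(-N/(4\log N))$. By Remark \ref{random}, the conclusion holds with probability $1-o(N^{-5})$ without any hypothesis on $\tau$.
\end{Ex}
Table \ref{compare} shows what takes the place of each ingredient of the earlier proof.
\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\hline
Step&Proof in \cite{QW} and its references&This paper\\
\hline
Concentration&Spectral norm bound, matrix Bernstein \cite{CCFM}&One walk count (Lemmas \ref{walks}, \ref{powers})\\
Row-wise error&Leave-one-out, Davis--Kahan, alignment \cite{CCFM}&Geometric series (\ref{series})\\
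Population singular vectors&Incoherence and conditioning lemmas \cite{DiMMSB}&Not needed\\
Steps 2--4 of DiSP&Robustness of SPA \cite{GV}, perturbation lemmas \cite{DiMMSB}&One induction (Lemma \ref{spa})\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem \ref{Main}.}
\label{compare}
\end{table}

\section{Conclusion and future work}\label{sec5}
We have derived the node-wise error bound of DiSP from a walk count, a geometric series and an induction. Two questions remain. First, Lemma \ref{walks} sees only the largest variance and the largest row norm. Degree-corrected models would call for a weighted version, comparable to the row-adaptive bounds of \cite{LWW}. Second, we have not tried to optimize the constants or the power of $K$.

\appendix
\section{Proof of the main result for DiSP}\label{app}
We use freely that $\|M\|_{\row}\leq\|M\|\leq\sqrt{N}\|M\|_{\row}$ when $M$ has $N$ rows, that $\|ML\|_{\row}\leq\|M\|_{\row}\|L\|$, and that $\sigma_{K}(M+L)\geq\sigma_{K}(M)-\|L\|$.

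\subsection{Powers of the noise}
The first lemma combines classical counting devices. Sorting steps into new and repeated ones goes back to \cite{FK}, summing over one walk at a time follows the moment method of \cite{JOR}, and describing a path by every second edge is familiar from \cite{Alon}.
\begin{lem}\label{walks}
Let $p$ be a positive even integer and $0<q\leq\min(1,p/N)$. Let $Z$ be a symmetric $N\times N$ random matrix whose entries on and above the diagonal are independent, with $|\E[Z(u,v)^{m}]|\leq q$ for all integers $m\geq1$. If $X$ is a deterministic matrix with $N$ rows and $\|X\|_{\row}\leq1$, then
\[
\E\|e'_{i}Z^{k}X\|_{2}^{p}\leq(6p)^{kp}\qquad\text{for all }i\in[N],\ k\in[p].
\]
\end{lem}
\begin{proof}
A walk of length $t$ is a sequence $w=(v_{0},\ldots,v_{t})$ in $[N]$ with $v_{0}=i$. Its edges are the unordered pairs $\{v_{a-1},v_{a}\}$. Let $S(w)$ be the set of its distinct edges, $Z_{w}=\prod_{a=1}^{t}Z(v_{a-1},v_{a})$ and $X_{w}=X(v_{t},:)$. Then $e'_{i}Z^{k}X=\sum_{w}Z_{w}X_{w}$, summed over walks of length $k$. By independence,
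\begin{equation}\label{moment}
\E\|e'_{i}Z^{k}X\|_{2}^{p}=\sum_{w_{1},\ldots,w_{p}}\E[Z_{w_{1}}\cdots Z_{w_{p}}]\prod_{a=1}^{p/2}\langle X_{w_{2a-1}},X_{w_{2a}}\rangle\leq\sum_{w_{1},\ldots,w_{p}}q^{|S(w_{1})\cup\cdots\cup S(w_{p})|}.
\end{equation}
Fix any set $H$ of at most $k(p-1)$ edges. Give a walk $w$ the weight $q^{|S(w)\setminus H|}$, and let $f_{t}$ be the total weight of the walks of length $t$. It suffices to show that $f_{k}\leq(6p)^{k}$. Indeed, we can then sum in (\ref{moment}) over $w_{p}$, next over $w_{p-1}$, and so on, each time taking $H$ to be the edge set of the walks with smaller index.

We have $f_{0}=1$ and $f_{1}\leq Nq+|H|\leq2kp$. Extending a walk never increases its weight. For $2\leq t\leq k$, the last edge $\{v_{t-1},v_{t}\}$ falls under at least one of three cases.
\begin{itemize}
\item It is neither in $H$ nor an earlier edge of the walk. There are at most $N$ choices of $v_{t}$, each multiplying the weight by $q$. These walks contribute at most $pf_{t-1}$.
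\item It equals the preceding edge. Then $v_{t}=v_{t-2}$, and these walks contribute at most $f_{t-1}$.
\item It is in $H$ or among the first $t-2$ edges. Given $v_{0},\ldots,v_{t-2}$, there are at most $kp$ such edges, hence at most $2kp\leq2p^{2}$ choices of the pair $(v_{t-1},v_{t})$. These walks contribute at most $2p^{2}f_{t-2}$.
\end{itemize}
Therefore
\[
f_{t}\leq2pf_{t-1}+2p^{2}f_{t-2}.
\]
Since $2\cdot3+2\leq3^{2}$, induction gives $f_{t}\leq k(3p)^{t}$. In particular, $f_{k}\leq(6p)^{k}$.
\end{proof}

We apply this to the symmetrized noise. Put
\[
W=\begin{pmatrix}0&A-\Omega\\(A-\Omega)'&0\end{pmatrix},\qquad
\Psi=\begin{pmatrix}\Pi_{r}&0\\0&\Pi_{c}\end{pmatrix},\qquad
\theta=800\sqrt{\rho\gamma N\log N}.
\]
\begin{lem}\label{powers}
Outside an event of probability at most $4N^{-7}$, Assumption \ref{a1} implies that $\|W\|\leq\theta$ and $\|W^{k}\Psi\|_{\row}\leq\theta^{k}$ for all $k\geq1$.
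\end{lem}
\begin{proof}
We may assume $\gamma>0$, since otherwise $W=0$ almost surely. Set $q=(\log N)/N$, $b=\sqrt{\rho\gamma/q}$ and $p=2\lceil4\log N\rceil\leq11\log N$. Let $Z$ be $W/b$ with all entries of absolute value above $1$ replaced by zero. Assumption \ref{a1} implies $\tau\leq b$, and hence $W=bZ$.

An entry $\xi$ of $W/b$ has $\E\xi=0$ and $\E\xi^{2}\leq q$. Thus $|\E[\xi^{m}1_{|\xi|\leq1}]|\leq q$ for $m\geq2$, and also $|\E[\xi1_{|\xi|\leq1}]|=|\E[\xi1_{|\xi|>1}]|\leq q$. So Lemma \ref{walks} applies to $Z$ with $X=\Psi$ and with $X=I$. By Markov's inequality and a union bound,
\[
\|Z^{k}\Psi\|_{\row}\leq(18p)^{k}\quad\text{and}\quad\|Z^{k}\|_{\row}\leq(18p)^{k}\qquad\text{for all }k\in[p],
\]
except with probability at most $2N\sum_{k\geq1}3^{-kp}\leq4N3^{-p}\leq4N^{-7}$. Since $\sqrt{N}\leq2^{p}$, the second bound gives $\|Z\|^{p}=\|Z^{p}\|\leq(36p)^{p}$. For $k>p$ we then have $\|Z^{k}\Psi\|_{\row}\leq(36p)^{k}\sqrt{N}\leq(72p)^{k}$. Finally, $72pb\leq\theta$.
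\end{proof}

\subsection{Successive projection}
The next lemma is deterministic. All vectors in it are rows, except for the $e_{k}$.
\begin{lem}\label{spa}
Let $\Pi\in\mathbb{R}^{n\times K}$ be a membership matrix. Let $B\in\mathbb{R}^{K\times K}$ and $0<\alpha\leq\beta$ satisfy
\begin{equation}\label{norms}
\alpha\|y\|_{1}\leq\|yB\|_{2}\leq\beta\|y\|_{1}\qquad\text{for all }y.
\end{equation}
If $\hat{U}$ has rank $K$ and $\|\hat{U}-\Pi B\|_{\row}\leq\epsilon$, then Steps 2--4 of Algorithm \ref{alg} return a matrix $\hat{\Pi}$ with $\max_{i}\|e'_{i}(\hat{\Pi}-\Pi\mathcal{P})\|_{1}\leq520\beta\epsilon/\alpha^{2}$ for some permutation matrix $\mathcal{P}$.
\end{lem}
\begin{proof}
Put $\eta=65\beta\epsilon/\alpha^{2}$, so that the claimed bound is $8\eta$. Two probability vectors are at $\ell_{1}$ distance at most $2$, so we may assume $\eta\leq1/4$. Then $\epsilon\leq\alpha/260$. Write $\pi_{i}=\Pi(i,:)$ and $\hat{U}(i,:)=y_{i}B$. By (\ref{norms}), $\|y_{i}-\pi_{i}\|_{1}\leq\epsilon/\alpha\leq\eta/65$. Let $i_{1},\ldots,i_{K}$ be the indices selected by SPA. We claim that, after relabeling the communities,
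\begin{equation}\label{induction}
\|y_{i_{k}}-e'_{k}\|_{1}\leq\eta\qquad\text{for all }k\in[K].
\end{equation}

Suppose this holds for $k\leq t$, where $0\leq t<K$. Let $Q$ be the projection onto the orthogonal complement of the first $t$ selected rows. Put $r_{k}=e'_{k}BQ$ and $R=\max_{k}\|r_{k}\|_{2}\leq\beta$. We need two facts.
\begin{itemize}
\item[(i)] \emph{For $k\leq t$ we have $\|r_{k}\|_{2}\leq R/4$.} Indeed, $y_{i_{k}}BQ=0$, so $r_{k}=(e'_{k}-y_{i_{k}})BQ$ has norm at most $\eta R$.
\item[(ii)] \emph{We have $R\geq\alpha$, and $\|r_{k}-r_{l}\|_{2}\geq2\alpha$ for distinct $k,l>t$.} Indeed, let $y$ vanish on $[t]$. For some scalars $c_{k}$ we have $yBQ=(y-\sum_{k\leq t}c_{k}y_{i_{k}})B$. By the induction hypothesis, the vector in parentheses has $\ell_{1}$ norm at least $\|y\|_{1}+(1-\eta)\sum_{k}|c_{k}|$. Hence $\|yBQ\|_{2}\geq\alpha\|y\|_{1}$. Take $y=e'_{K}$ and $y=e'_{k}-e'_{l}$.
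\end{itemize}
Let $i=i_{t+1}$ and $z=\pi_{i}BQ=\sum_{k}\pi_{i}(k)r_{k}$. Some pure node has a projected row of length at least $R-\epsilon$, so the selection rule gives $\|z\|_{2}\geq R-2\epsilon\geq3R/4$. By averaging, some $l$ satisfies $\langle z,r_{l}\rangle\geq\|z\|_{2}^{2}$, and then $\|r_{l}\|_{2}\geq3R/4$. By (i) and (ii), $l>t$ and $\|r_{k}-r_{l}\|_{2}\geq\alpha/2$ for every $k\neq l$. Expanding the square gives $\langle r_{k},r_{l}\rangle\leq R^{2}-\alpha^{2}/8$ for these $k$. Therefore
\[
R^{2}-4\beta\epsilon\leq\|z\|_{2}^{2}\leq\langle z,r_{l}\rangle\leq R^{2}-(1-\pi_{i}(l))\,\alpha^{2}/8.
\]
So $\|\pi_{i}-e'_{l}\|_{1}=2(1-\pi_{i}(l))\leq64\beta\epsilon/\alpha^{2}$, and $\|y_{i}-e'_{l}\|_{1}\leq\eta$. Exchanging the labels $l$ and $t+1$ completes the induction.

Now let $G$ have rows $y_{i_{1}},\ldots,y_{i_{K}}$. Then $\hat{B}=GB$, and (\ref{induction}) gives $\|xG-x\|_{1}\leq\eta\|x\|_{1}$ for all $x$. Row $i$ of $\hat{U}\hat{B}^{-1}$ is $\hat{y}_{i}=y_{i}G^{-1}$, so
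\[
(1-\eta)\|\hat{y}_{i}-\pi_{i}\|_{1}\leq\|(\hat{y}_{i}-\pi_{i})G\|_{1}=\|y_{i}-\pi_{i}G\|_{1}\leq2\eta.
\]
Thus $\|\hat{y}_{i}-\pi_{i}\|_{1}\leq3\eta<1$. Replacing negative entries by zero does not increase this distance. The resulting vector has sum within $3\eta$ of $1$, so it is nonzero and normalizing moves it by at most $3\eta$. The total error is at most $6\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}
\begin{proof}
Assume the conclusion of Lemma \ref{powers}. The signal condition gives $\sigma_{K}(\Omega)\geq3\theta$. Hence $\sigma_{K}(A)\geq\frac{2}{3}\sigma_{K}(\Omega)$ and
\[
\delta:=\theta\|\hat{\Lambda}^{-1}\|\leq\frac{3\theta}{2\sigma_{K}(\Omega)}\leq\frac{1}{2}.
\]
Put $B_{r}=\rho P\Pi'_{c}\hat{V}\hat{\Lambda}^{-1}$ and $B_{c}=\rho P'\Pi'_{r}\hat{U}\hat{\Lambda}^{-1}$. The identities $\hat{U}=A\hat{V}\hat{\Lambda}^{-1}$ and $\hat{V}=A'\hat{U}\hat{\Lambda}^{-1}$ read
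\begin{equation}\label{fixed}
\hat{X}=\Psi B+W\hat{X}\hat{\Lambda}^{-1},\qquad\text{where }\hat{X}=\begin{pmatrix}\hat{U}\\\hat{V}\end{pmatrix},\quad B=\begin{pmatrix}B_{r}\\B_{c}\end{pmatrix}.
\end{equation}

We first check (\ref{norms}). The top block of (\ref{fixed}) gives $\|\hat{U}-\Pi_{r}B_{r}\|=\|(A-\Omega)\hat{V}\hat{\Lambda}^{-1}\|\leq1/2$, so all $K$ singular values of $\Pi_{r}B_{r}$ lie in $[1/2,3/2]$. Hence $B_{r}$ is invertible and $\|B_{r}\|\leq\beta:=3/(2s)$, where $s=\min(\sigma_{K}(\Pi_{r}),\sigma_{K}(\Pi_{c}))$. For a row vector $y$, let $g$ be the column vector of its signs. The entries of $\Pi_{r}g$ lie in $[-1,1]$, so
\[
\|y\|_{1}=(yB_{r})(B_{r}^{-1}g)\leq\|yB_{r}\|_{2}\cdot2\|\Pi_{r}g\|_{2}\leq2\sqrt{N}\,\|yB_{r}\|_{2}.
\]
Thus $B_{r}$ satisfies (\ref{norms}) with this $\beta$ and $\alpha=1/(2\sqrt{N})$. The same argument applies to $B_{c}$.

Next we iterate (\ref{fixed}), as in \cite{EBW,CTP}. The remainder $W^{m}\hat{X}\hat{\Lambda}^{-m}$ has norm at most $\sqrt{2}\,\delta^{m}\rightarrow0$. Since $\|B\|\leq2\beta$, Lemma \ref{powers} gives
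\begin{equation}\label{series}
\|\hat{X}-\Psi B\|_{\row}=\Big\|\sum_{k\geq1}W^{k}\Psi B\hat{\Lambda}^{-k}\Big\|_{\row}\leq2\beta\sum_{k\geq1}\delta^{k}\leq4\beta\delta.
\end{equation}
Here $B$ and $\hat{\Lambda}$ enter only through their norms, so their dependence on $A$ is harmless.

Apply Lemma \ref{spa} to $(\Pi_{r},B_{r},\hat{U})$ and to $(\Pi_{c},B_{c},\hat{V})$ with $\epsilon=4\beta\delta$. The error at every node is $O(N\delta/s^{2})$. On the column space of $\Pi_{c}$ we have $\|\Omega x\|_{2}\geq\rho\sigma_{K}(P)s^{2}\|x\|_{2}$, so $\sigma_{K}(\Omega)\geq\rho\sigma_{K}(P)s^{2}$. Condition \ref{c1} gives $N/s^{2}=O(K)$. The error is therefore
\[
O\Big(\frac{N}{s^{2}}\cdot\frac{\sqrt{\rho\gamma N\log N}}{\rho\sigma_{K}(P)s^{2}}\Big)=O\Big(\frac{K^{2}\sqrt{\gamma\log N}}{\sigma_{K}(P)\sqrt{\rho N}}\Big).
\]
Since $N\geq\max(n_{r},n_{c})$, both bounds follow.
\end{proof}
\end{document}
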